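\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{variance}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\EntropyEstimation}{\ensuremath{\mathsf{EntropyEstimation}}}
\newcommand{\SampleEst}{\ensuremath{\mathsf{SampleEst}}}
\newcommand{\proc}{\ensuremath{\mathsf{PROC}}}
\algnotext{EndIf}
\algnotext{EndFor}

\begin{document}
\title{A Short Analysis of a Scalable Shannon Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiplicative estimation of Shannon entropy from conditional samples that come labeled with their probabilities. Golia, Juba, and Meel (CAV 2022) gave an algorithm for this task that makes $\mathcal{O}(\frac{m}{\varepsilon^2}\log\frac1\delta)$ queries on a domain of size $2^m$, however small the entropy is. Their analysis bounds the second moment of the self-information by induction on the support, Lagrange multipliers, fixed-point arguments, and numerical checks.

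We prove their theorem, for the same algorithm and with slightly better constants, by shifting the self-information and taking the expectation of one elementary inequality in one variable.
\end{abstract}

\section{Introduction}

The problem is to estimate the entropy $H(D)$ of a distribution $D$ on $2^m$ points to within a factor $1\pm\varepsilon$, with failure probability at most $\delta$. The hard instances have very small entropy. They arise in quantitative information flow (QIF), where the entropy measures how much a program leaks about a secret.

With samples that reveal their own probabilities, Batu et al.~\cite{BDKR05} estimated the entropy by averaging the self-information $\log(1/D(y))$ and applying Chebyshev's inequality. Guha, McGregor, and Venkatasubramanian~\cite{GMV09} discarded samples of very small probability and reduced the cost to $\mathcal{O}(\frac{m}{\varepsilon^2H(D)}\log\frac1\delta)$ queries. Both bounds blow up as $H(D)\to0$.

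Golia, Juba, and Meel~\cite{GJM22} removed the dependence on $H(D)$ by combining probability-revealing samples~\cite{OS18} with conditional sampling~\cite{CFGM16,CRS15}. Their algorithm, {\EntropyEstimation}, looks for an element of probability greater than $1/2$, conditions on avoiding it if one is found, and takes a median of means of the self-information. (A dominant element is also treated separately in streaming algorithms for entropy~\cite{CCM10}.) The substance of their proof is that the \emph{relative variance} of a sample, its variance divided by its squared mean, is at most $m+\mathcal{O}(\log m)$. They derive this from a constrained optimization over all mass functions of a given entropy~\cite[Lemma~3]{GJM22}, carried out separately for entropy above and below $1$.

\subsection{Our contribution}

We give a short, self-contained proof of their main theorem~\cite[Theorem~1]{GJM22}, for all $m\ge2$ and with its explicit constants. In fact we bound the relative variance by $m$ in one branch of the algorithm and by $m-1$ in the other, so the logarithmic terms in the batch sizes can be dropped. The optimization is bypassed entirely. Lemma~\ref{lem:var}, whose proof takes a few lines, replaces it in all cases. The algorithm and the reduction of its correctness to a variance bound are those of~\cite{GJM22}.

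The closest earlier inequality that we know is due to Han, Jiao, and Weissman~\cite[Lemma~3]{HJW15}. Written in bits, it says
\[
\sum_y D(y)\log^2\frac1{D(y)}\le 2m\,H(D)+\frac{3}{\ln^22}.
\]
This is already enough for the order of the query complexity. Applied directly at entropy near $1$, however, it gives a relative variance of about $2m$, twice what the batch sizes of~\cite{GJM22} allow. We prove a variant with a smaller additive term that applies to \emph{shifts} of the self-information, and the shift absorbs the factor $2$. Our proof separates moderate from large values, as Guha et al.\ do, but the cutoff appears only in the analysis. We do not assume any of these earlier results.

\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} recalls the algorithm, and the whole proof is in Section~\ref{sec:analysis}. Section~\ref{sec:qif}, which the main theorem does not need, recovers the refinement used in QIF. Section~\ref{sec:conclusion} concludes.

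\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. Fix a distribution $D$ on a set $\Omega$ of size $2^m$, with support $\supp(D)$. For $y\in\supp(D)$ let $g(y)=\log(1/D(y))$, so that $H(D)=\sum_{y\in\supp(D)}D(y)g(y)$.

If $S\subseteq\Omega$ has positive probability, $D_S$ denotes $D$ conditioned on $S$. The query $\proc(S)$ draws a fresh sample $y\sim D_S$ and returns $(y,D(y))$. The probability reported is the unconditional one, so the query determines $g(y)$.

Besides Chebyshev's inequality we use Hoeffding's~\cite{Hoe63}: among $T$ independent events of probability at most $p$ each, at least $(p+s)T$ occur with probability at most $e^{-2s^2T}$, for every $s>0$.

\section{{\EntropyEstimation}: A Short Proof of Correctness}\label{sec:main}

\subsection{Technical Overview}

In either branch of the algorithm, the quantity being averaged can be written as $a+W$, where $a\ge1$ is a constant and $W\ge0$. If no element has probability above $1/2$, every sample carries at least one bit of self-information, and we take $a=1$. If an element of probability $r>1/2$ is excluded, we take $a=\log\frac1{1-r}$.

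The expectation of $2^W$ is easy to bound because the probabilities cancel. It is at most $2^k$, where $k$ is $m-1$ or $m$. From this we deduce $\E[W^2]\le k(1+2\E[W])$. The factor in parentheses is at most $(1+\E[W])^2$, and hence at most the squared mean of $a+W$.

\subsection{Algorithm Description}\label{sec:algo}

Algorithms~\ref{alg:sample} and~\ref{alg:main} restate the procedures of~\cite{GJM22}, with the two batch sizes left as positive integer parameters $t_0$ and $t_1$. We also make the case $r=1$ explicit: the entropy is then $0$ and there is nothing to condition on.

\begin{algorithm}[ht]
\caption{$\SampleEst(\bar S,t,\delta)$}\label{alg:sample}
\begin{algorithmic}[1]
\State $T\gets\lceil\frac92\log\frac2\delta\rceil$
\For{$i=1,\dots,T$}
  \State call $\proc(\Omega\setminus\bar S)$ $t$ times, obtaining $(y_1,r_1),\dots,(y_t,r_t)$
  \State $C_i\gets\frac1t\sum_{j=1}^t\log(1/r_j)$
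\EndFor
\State \Return the median of $C_1,\dots,C_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\EntropyEstimation(\varepsilon,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$i=1,\dots,\lceil\log(10/\delta)\rceil$}
  \State $(x,r)\gets\proc(\Omega)$
  \If{$r=1$} \Return $0$ \EndIf
  \If{$r>1/2$}
    \State $\hat h_{rem}\gets\SampleEst(\{x\},t_1,0.9\delta)$
    \State \Return $(1-r)\hat h_{rem}+r\log(1/r)$
  \EndIf
\EndFor
\State \Return $\SampleEst(\varnothing,t_0,0.9\delta)$
\end{algorithmic}
\end{algorithm}

All we require of the batch sizes is
\begin{equation}\label{eq:batch}
t_0\ge\frac{6(m-1)}{\varepsilon^2},\qquad t_1\ge\frac{6m}{\varepsilon^2}.
\end{equation}
The values analyzed in~\cite{GJM22} satisfy~\eqref{eq:batch}. Before rounding up, they are
\[
t_0=\frac6{\varepsilon^2}\bigl(m-1+\log(m+\log m+1.1)\bigr),\qquad
t_1=\frac6{\varepsilon^2}\bigl(m+\log(m+\log m+2.5)\bigr).
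\]
The pseudocode in that paper prints $t_0=6(n-1)/\varepsilon^2$, although $n$ is not defined for a general distribution. The reading $n=m$ also satisfies~\eqref{eq:batch}. The reading in which $n$ counts the inputs of a circuit is covered in Section~\ref{sec:qif}.

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Let $m=\log|\Omega|\ge2$, $\varepsilon>0$, and $0<\delta<1$. For every distribution $D$ on $\Omega$ and all batch sizes satisfying~\eqref{eq:batch}, the output $\hat h$ of {\EntropyEstimation} satisfies
\[
\Pr\bigl[(1-\varepsilon)H(D)\le\hat h\le(1+\varepsilon)H(D)\bigr]\ge1-\delta.
\]
\end{theorem}

For $\delta\ge1$ the guarantee is vacuous. By inspection, the algorithm makes at most
\[
\Bigl\lceil\log\frac{10}\delta\Bigr\rceil+\max\{t_0,t_1\}\Bigl\lceil\frac92\log\frac2{0.9\delta}\Bigr\rceil
\]
queries. For $\varepsilon\le1$ and $\delta\le1/2$ this is $\mathcal{O}(\frac m{\varepsilon^2}\log\frac1\delta)$, both for the original batch sizes and for the smallest ones allowed by~\eqref{eq:batch}.

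We start with the standard median-of-means argument (see, e.g.,~\cite{AMS99}).

\begin{lemma}\label{lem:mom}
Let $S=\Omega\setminus\bar S$ have positive probability, let $Y\sim D_S$, and suppose that $\mu=\E[g(Y)]>0$ and $\Var[g(Y)]\le k\mu^2$. If $t\ge6k/\varepsilon^2$, then $\SampleEst(\bar S,t,\delta)$ is within $\varepsilon\mu$ of $\mu$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, each of the $T$ independent events $|C_i-\mu|>\varepsilon\mu$ has probability at most $k/(t\varepsilon^2)\le1/6$. The median is within $\varepsilon\mu$ of $\mu$ unless at least half of them occur. By Hoeffding's inequality, this has probability at most $e^{-2T/9}\le\delta$.
\end{proof}

The next lemma supplies the variance bound for both branches.

\begin{lemma}\label{lem:var}
Let $a,k\ge1$ be real numbers, and let $W\ge0$ be a random variable with $\E[2^W]\le2^k$. Then $\Var[a+W]\le k\,(\E[a+W])^2$.
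\end{lemma}

\begin{proof}
For $u\ge0$ we have $u^2\le2^{u+1}$, since $e^x\ge ex$ gives $2^{u/2}\ge\frac{e\ln2}{2}u\ge u/\sqrt2$. We claim that for all $w\ge0$,
\begin{equation}\label{eq:point}
w^2\le2kw+2^{1-k}(2^w-1).
\end{equation}
If $w\le2k$, the first term on the right suffices. If $w>2k$, then, as $k^2\ge1\ge2^{1-k}$,
\[
w^2-2kw=(w-k)^2-k^2\le2^{w-k+1}-2^{1-k},
\]
which is~\eqref{eq:point}. Now put $w=W$ and take expectations. The last term contributes at most $2-2^{1-k}\le k$, because $2^{1-k}\ge e^{1-k}\ge2-k$. Therefore
\[
\Var[a+W]\le\E[W^2]\le k\,(1+2\E[W])\le k\,(a+\E[W])^2.\qedhere
\]
\end{proof}

It remains to choose the shift in each branch.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $D(y)\le1/2$ for all $y$. The algorithm then returns $\SampleEst(\varnothing,t_0,0.9\delta)$. For $Y\sim D$ we have $\E[g(Y)]=H(D)$ and $g(Y)=1+W$, where
\[
W=\log\frac1{2D(Y)}\ge0,\qquad \E[2^W]=\frac{|\supp(D)|}2\le2^{m-1}.
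\]
Lemmas~\ref{lem:var} and~\ref{lem:mom} with $k=m-1$ give the claim.

Suppose instead that some $x$, necessarily unique, has $r=D(x)>1/2$. If $r=1$ the output is exact, so assume $r<1$. The loop misses $x$ with probability at most $2^{-\log(10/\delta)}=\delta/10$. For $Y\sim D_{\Omega\setminus\{x\}}$ we have $g(Y)=a+W$, where
\[
a=\log\frac1{1-r}\ge1,\qquad W=\log\frac{1-r}{D(Y)}\ge0,\qquad \E[2^W]=|\supp(D)|-1\le2^m.
\]
Let $\mu=\E[g(Y)]$. Given that the loop finds $x$, Lemmas~\ref{lem:var} and~\ref{lem:mom} with $k=m$ show that $|\hat h_{rem}-\mu|\le\varepsilon\mu$ except with probability $0.9\delta$. Since $H(D)=(1-r)\mu+r\log(1/r)$, we then have
\[
|\hat h-H(D)|=(1-r)\,|\hat h_{rem}-\mu|\le\varepsilon(1-r)\mu\le\varepsilon H(D).
\]
The total failure probability is at most $0.1\delta+0.9\delta=\delta$.
\end{proof}

\section{Application to Quantitative Information Flow}\label{sec:qif}

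In the QIF setting of~\cite{GJM22}, $D$ is the distribution of the $m$ output bits of a circuit whose input is uniform on a nonempty subset of $\{0,1\}^n$. Every nonzero probability is then at least $2^{-n}$. Golia, Juba, and Meel use this fact to shrink the batches when $n$ is small~\cite[Lemma~4 and its corollary]{GJM22}. Their observation fits directly into the proof above, again with batch sizes no larger than theirs.

\begin{corollary}
Suppose in addition that $n\ge2$ and $D(y)\ge2^{-n}$ for all $y\in\supp(D)$. Then Theorem~\ref{thm:main} holds with~\eqref{eq:batch} replaced by
\[
t_0\ge\frac6{\varepsilon^2}\bigl(\min\{m,n\}-1\bigr),\qquad
t_1\ge\frac6{\varepsilon^2}\min\Bigl\{m,\ \frac n{4\log\frac1{1-r}}\Bigr\},
\]
where $t_1$ is chosen once the probability $r>1/2$ has been revealed.
\end{corollary}

\begin{proof}
We follow the two cases of the proof of Theorem~\ref{thm:main}. In the first, $|\supp(D)|\le2^n$, so we may also take $k=n-1$. In the second, $0\le W\le n$, so
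\[
\Var[a+W]\le\E[W^2]\le n\,\E[W]\le\frac n{4a}\,(a+\E[W])^2,
\]
and Lemma~\ref{lem:mom} also applies with $k=n/(4a)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The guarantee for {\EntropyEstimation} rests on two facts: at least one bit can be subtracted from the self-information of every sample that is averaged, and the exponential moment of what remains is bounded by the size of the domain.

The resulting variance bound is optimal up to a factor $4+o(1)$, as the family of examples in~\cite{GJM22} shows. Give two elements mass $\frac12(1-\frac1m)$ each, and spread the remaining $1/m$ evenly over the others. As $m\to\infty$, the self-information has mean $2+o(1)$ and variance $(1+o(1))m$. This example concerns only the variance of this estimator. We do not address the question, raised in~\cite{GJM22}, of whether another algorithm can use asymptotically fewer queries.

\end{document}
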